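# A SAMPLING INEQUALITY FOR NONLINEAR RESIDUALS AND ONLINE-EFFICIENT POD A-POSTERIORI ERROR ESTIMATES FOR A SEMILINEAR PARABOLIC CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reduced-order models for a heat equation with a hyperbolic sine reaction term, $m$ parameters and sources from a $q$-dimensional space. For any $\ell$-dimensional reduced space in the domain of the Laplacian we construct $O(m^2\ell^2(\ell+q))$ weighted points. Sampling at these points preserves the $L^2$-norm of the residual of every reduced trajectory up to an explicit factor. The factor depends, exponentially, only on a computable bound for the time variation of the argument of the nonlinearity. This holds for a zero initial value; a general one requires further points and adds a known tolerance. We obtain a reliable and efficient a-posteriori estimate for the state with mesh-independent online cost, without any assumption on an empirical interpolation error. We also obtain a Céa lemma for a sampled model with bounded time variation and, under additional time regularity, a bound on the number of full-order solves in adaptive POD optimization. In the worst case the order $\ell^3$ and the exponential factor are necessary. For a suitable subseries of the hyperbolic sine, no residual estimator has both polynomial storage and polynomial effectivity.

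*Mathematics Subject Classification.* 65M15, 49M41, 41A17.

*Key words and phrases.* Semilinear parabolic equations, a-posteriori analysis, proper orthogonal decomposition, hyper-reduction, Marcinkiewicz–Zygmund inequality.

## 1. INTRODUCTION

Motivated by lithium-ion battery models, Lass, Trenz and Volkwein [18] optimize the parameter $\mu\in\mathbb R^m$ in the equation
$$y_t-\Delta y+\sinh\Big(y\sum_{i=1}^m\mu_ib_i\Big)=f.$$
They reduce the equation by proper orthogonal decomposition (POD) and evaluate the nonlinearity by the empirical interpolation method (EIM) [1]. The basis is recomputed whenever a residual indicator becomes large. Their final error estimate needs full-order solves, and their a-priori analysis leaves the EIM out. This raises a basic question: can the error of a reduced solution be determined, with a guarantee, at a cost that is polynomial in the reduced dimension and independent of the mesh?

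For polynomial nonlinearities the residual lies in a fixed finite-dimensional space, so its norm has an exact offline-online decomposition; see, e.g., [24]. For other nonlinearities the available bounds contain the interpolation error. This error is either estimated under the assumption that a somewhat larger interpolation is exact [9, 11, 25], or it is evaluated on the whole mesh [15]. The rigorous bounds of [10] concern explicitly parametrized functions and use a grid in the parameter set. The a-priori estimate of [6] contains the approximation error of separate nonlinear snapshots. Replacing $\sinh$ by a Taylor polynomial of degree $D$ leads to about $\ell^D$ terms, and $D$ must grow with the required accuracy.

We show that, in this respect, $\sinh$ behaves like a cubic polynomial. Our main result, Theorem 3.3, is a two-sided inequality between the norm of the nonlinear residual and a weighted sum over cubically many points. It is deterministic and holds for all parameters and all reduced trajectories, however they were computed. The constants depend only on a computable bound $\Lambda$ for the time variation of the argument of $\sinh$. The only additive term comes from the initial value, and it vanishes if that value is zero. To our knowledge, this yields the first reliable and efficient estimate for a non-polynomial nonlinearity whose online cost is polynomial in $\ell$ and which needs no exactness assumption. For a zero initial value, the inequality extends to every nonlinearity that solves a nonsingular linear differential equation with polynomial coefficients. Smoothness alone is not sufficient (Theorem 7.2).

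The proof applies, at each point in space, an invertible Volterra operator in time. This operator maps the residual into a fixed finite-dimensional space. The differential equation of a nonlinearity has been used before to lift systems to polynomial form, in model reduction [12, 17] and in computer-assisted proofs [19]. There the auxiliary variables are new unknowns that must be approximated, whereas we introduce none.

Several other ingredients are known. The nonlinear term is expressed through the state basis in [8]. Sampled residuals are minimized in [5, 7] and serve as an error indicator in [7]. We choose the points by the theorem of Batson, Spielman and Srivastava [2]. Our count of full-order solves is an analogue of the greedy results [4, 13] and uses a determinant argument from online learning [14]. The lower bounds adapt arguments from [3, 16, 20].

Section 2 introduces the problem, and Section 3 contains the sampling inequality. The a-posteriori estimate follows in Section 4. Sections 5 and 6 treat the sampled POD model and its adaptive update. Lower bounds are given in Section 7, and the longer proofs are collected in the Appendix. The results are theoretical: the constants can be large, and we report no numerical experiments.

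## 2. THE OPTIMAL CONTROL PROBLEM

In this section we fix the hypotheses and relate the error of a reduced trajectory to its residual.

**2.1. The problem formulation.** Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz domain, $Q=(0,T)\times\Omega$ and $H=L^2(\Omega)$. We write $\|\cdot\|$ for the norm of $L^2(Q)$. Let $A=-\Delta$ be the Neumann Laplacian in $H$, and let $X$ be its domain with $\|\varphi\|_X=\|\varphi+A\varphi\|_H$. Then $X\subset C(\overline\Omega)$ and $\|\varphi\|_\infty\le c_\infty\|\varphi\|_X$; see [23, Section 4.2].

We put $a_\mu=\sum_{i=1}^m\mu_ib_i$ and $\mathcal D_{ad}=\{\mu\in\mathbb R^m\mid\mu^a\le\mu\le\mu^b\}$. The problem of [18] is to minimize
$$J(y,\mu)=\frac12\int_Q\alpha_Q|y-y_Q|^2+\frac12\int_\Omega\alpha_\Omega|y(T)-y_\Omega|^2+\frac\lambda2\sum_{i=1}^m\kappa_i|\mu_i-\mu_i^\circ|^2\tag{2.1a}$$
over $\mu\in\mathcal D_{ad}$ subject to
$$y_t+Ay+\sinh(a_\mu y)=f,\qquad y(0)=y_\circ.\tag{2.1b}$$

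**Assumption 1.**

a) We have $0\le\mu^a\le\mu^b$. The $b_i$ are bounded, measurable and nonnegative, and $\bar a=\sup_{\mu,x}a_\mu(x)>0$. Further, $y_\circ\in X$ and $f\in L^\infty(0,T;F)$, where $F$ is a $q$-dimensional space of bounded measurable functions. The data in (2.1a) are bounded, and the weights are nonnegative.

b) There are a number $\delta\ge0$ and a $q_\circ$-dimensional space $F_\circ\ni1$ of bounded measurable functions with the following property. For every $\mu\in\mathcal D_{ad}$, each of $\sinh(a_\mu y_\circ)$ and $\cosh(a_\mu y_\circ)$ differs from an element of $F_\circ$ by at most $\delta$ everywhere in $\Omega$.

**Remark 2.1.** Part b) concerns given data only.

1) It holds with $\delta=0$ and $q_\circ=1$ if $y_\circ=0$. It holds with $\delta=0$ and $q_\circ\le m+1$ if $y_\circ$ is constant and the $b_i$ are indicator functions of disjoint sets.

2) For arbitrary $y_\circ$ put $\varrho=\bar a\|y_\circ\|_\infty$. Taylor expansion to degree $D$ gives $\delta=\exp(\varrho)\varrho^{D+1}/(D+1)!$ and $q_\circ\le\binom{m+D}{D}$. If $b_ib_j=0$ for $i\ne j$, then $q_\circ\le1+mD$, which is $O(m\log(1/\delta))$ as $\delta\to0$. ◇

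**2.2. The semilinear parabolic equation.** By [23, Theorem 5.5], equation (2.1b) has a unique bounded weak solution $y=y(\mu)$. Comparison with spatially constant functions gives
$$\|y\|_\infty\le\|y_\circ\|_\infty+T\|f\|_\infty.\tag{2.2}$$
Maximal regularity yields $y\in Y=H^1(0,T;H)\cap L^2(0,T;X)$. We set $\hat J(\mu)=J(y(\mu),\mu)$.

Errors $e\in Y$ with $e(0)=0$ are measured by
$$\|e\|_Y^2=\|e_t+Ae\|^2=\|e_t\|^2+\|Ae\|^2+\|\nabla e(T)\|_H^2 .$$
This norm also controls $\max_t\|e(t)\|_{H^1(\Omega)}$.

**2.3. Reduced trajectories.** Let $V^\ell\subset X$ be any space with basis $\psi_1,\dots,\psi_\ell$ that contains $y_\circ$. POD functions of states with positive eigenvalue belong to $X$, because they are weighted time averages of the snapshots. The reduced trajectories are
$$Y^\ell=\{v\in H^1(0,T;V^\ell)\mid v(0)=y_\circ\}.$$
For $v=\sum_ic_i(t)\psi_i\in Y^\ell$ we define the residual and the time variation by
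$$R(v)=v_t+Av+\sinh(a_\mu v)-f,\qquad\Lambda(v)=\sqrt T\,\bar a\,\sup_{x\in\Omega}\|v_t(\cdot,x)\|_{L^2(0,T)}.$$
We fix representatives of the functions $A\psi_i$, so that $R(v)(\cdot,x)\in L^2(0,T)$ is defined for every $x$. Upper bounds for $\Lambda(v)$ can be computed from the coefficients:
$$\Lambda(v)\le\sqrt T\,\bar a\,\min\Big\{\sum_{i=1}^\ell\|\psi_i\|_\infty\|\dot c_i\|_{L^2(0,T)},\ c_\infty\|v_t\|_{L^2(0,T;X)}\Big\}.\tag{2.3}$$

Given $\Lambda\ge0$, we use the constants
$$\begin{aligned}\Gamma&=(1+\Lambda^2)(1+\Lambda\sinh\Lambda),&\quad L&=\bar a\cosh\big(\bar a\|y_\circ\|_\infty+\max\{\Lambda,\bar aT\|f\|_\infty\}\big),\\ \Theta&=(1+LT)\Gamma,&\delta_Q&=4|Q|^{1/2}\delta .\end{aligned}\tag{2.4}$$
None of them depends on $\ell$ or on $V^\ell$.

**Proposition 2.2.** *Let Assumption 1-a) hold, $v\in Y^\ell$ and $\Lambda(v)\le\Lambda$. Then $e=v-y$ satisfies*
$$\max_t\|e(t)\|_H\le\sqrt T\,\|R(v)\|,\qquad\frac{\|R(v)\|}{1+LT}\le\|e\|_Y\le(1+LT)\|R(v)\|.$$

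*Proof.* We have $\bar a|v-y_\circ|\le\Lambda$. By (2.2) and the mean value theorem, $e_t+Ae+ce=R(v)$ with $0\le c\le L$. Testing with $e$ gives $\|e(t)\|_H\le\int_0^t\|R(v)\|_H\,ds$, and hence the first claim. In the same way,
$$\|e(t)\|_H\le\int_0^t\|e_t+Ae\|_H\,ds\tag{2.5}$$
for every $e\in Y$ with $e(0)=0$. Therefore $\|ce\|\le LT\min\{\|R(v)\|,\|e\|_Y\}$, and the triangle inequality completes the proof. □

## 3. THE SAMPLING INEQUALITY

For points $x_1,\dots,x_n\in\Omega$ and weights $w_1,\dots,w_n>0$ we write
$$|\varphi|_n^2=\sum_{j=1}^nw_j\varphi(x_j)^2,\qquad\|h\|_n^2=\int_0^T|h(t)|_n^2\,dt .$$
The product of function spaces means the span of the pointwise products.

**3.1. Two lemmas.** The first lemma is known; see the survey [16].

**Lemma 3.1.** *Let $S$ be a space of everywhere defined, square integrable functions on $\Omega$ with $\dim S\le N$. There are $n\le9N$ points and weights such that*
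$$\|s\|_H\le|s|_n\le2\|s\|_H\quad\text{for all }s\in S.\tag{3.1}$$

*Proof.* By Richter's theorem [22, Theorem 1.24], any finite family of integrable functions is integrated exactly by some finite cubature rule with positive weights. Choose such a rule $(\xi_i,\omega_i)$ for the space $SS$. An element of $S$ that vanishes almost everywhere then vanishes at all $\xi_i$.

Let $\phi$ be the column vector formed by an $H$-orthonormal basis of a complement of these elements in $S$. The vectors $\mathbf v_i=\sqrt{\omega_i}\,\phi(\xi_i)$ have length at most $N$ as columns and satisfy $\sum_i\mathbf v_i\mathbf v_i^\top=\mathrm{Id}$. For such vectors, [2, Theorem 3.1] with oversampling factor $9$ provides numbers $s_i\ge0$, at most $9N$ of them nonzero, with
$$\mathrm{Id}\preceq\sum_is_i\mathbf v_i\mathbf v_i^\top\preceq4\,\mathrm{Id}.$$
The nonzero weights $s_i\omega_i$ give (3.1). □

Lemma 3.1 does not apply to the residuals directly, since in general they span an infinite-dimensional space. The next lemma removes this obstacle.

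**Lemma 3.2.** *Let $u\in H^1(0,T)$, $u_0=u(0)$ and $\sqrt T\|\dot u\|_{L^2(0,T)}\le\Lambda$. Define the operator $\mathcal I$ on $L^2(0,T)$ by $(\mathcal Ih)(t)=\int_0^th\,\dot u\,ds$. Then, for $k\ge1$,*
$$(\mathcal I^kh)(t)=\int_0^t\frac{(u(t)-u(s))^{k-1}}{(k-1)!}\,h(s)\dot u(s)\,ds.\tag{3.2}$$
*The operator $\mathcal T=\mathrm{Id}-\mathcal I^2$ is invertible, with operator norms*
$$\|\mathcal T\|\le1+\Lambda^2,\qquad\|\mathcal T^{-1}\|\le1+\Lambda\sinh\Lambda,\tag{3.3}$$
*and*
$$\mathcal T(\sinh u)=\sinh u_0+(u-u_0)\cosh u_0.\tag{3.4}$$

*Proof.* Formula (3.2) follows by induction from Fubini's theorem and the chain rule. Since $|u(t)-u(s)|\le\Lambda$, the Cauchy–Schwarz inequality gives $\|\mathcal I^k\|\le\Lambda^k/(k-1)!$. Thus the series $\sum_{j\ge0}\mathcal I^{2j}$ converges to $\mathcal T^{-1}$, and (3.3) follows. The identities
$$\mathcal I(\sinh u)=\cosh u-\cosh u_0,\qquad\mathcal I(\cosh u)=\sinh u-\sinh u_0,\qquad\mathcal I1=u-u_0$$
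yield (3.4). □

**3.2. The main result.**

**Theorem 3.3.** *Let Assumption 1 hold, and let $V^\ell\subset X$ be an $\ell$-dimensional space containing $y_\circ$. There are*
$$n\le9\big[(2\ell+q)(1+m^2\ell^2)+q_\circ(1+m\ell)\big]\tag{3.5}$$
*points and weights, depending only on $V^\ell$, $F$, $F_\circ$ and the $b_i$, such that*
$$\|R(v)\|\le\Gamma\big(\|R(v)\|_n+\delta_Q\big),\qquad\|R(v)\|_n\le2\Gamma\big(\|R(v)\|+\delta_Q\big)\tag{3.6}$$
*for all $\mu\in\mathcal D_{ad}$, $f\in L^\infty(0,T;F)$, $v\in Y^\ell$ and $\Lambda\ge\Lambda(v)$. Moreover, (3.1) holds on $V^\ell+AV^\ell$.*

*Proof.* Put $B=\operatorname{span}\{b_1,\dots,b_m\}$, $Z=F+V^\ell+AV^\ell$ and
$$S=Z+BBV^\ell V^\ell Z+F_\circ+BV^\ell F_\circ .$$
The factors other than $Z$ consist of bounded functions, so the elements of $S$ are square integrable. The dimension of $S$ is at most the bracket in (3.5). We choose the points and weights for $S$ by Lemma 3.1.

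Fix $\mu$, $f$ and $v$, and set $u=a_\mu v$ and $z=f-v_t-Av$. Then $R=R(v)=\sinh u-z$ and $z\in L^2(0,T;Z)$. For each $x\in\Omega$ let $\mathcal T_x$ be the operator of Lemma 3.2 for the function $u(\cdot,x)$, and put
$$\rho(\cdot,x)=\mathcal T_xR(\cdot,x).$$
The bounds (3.3) hold at every $x$. We may therefore integrate their squares over $\Omega$, or sum them with the weights. For both $\|\cdot\|_*=\|\cdot\|$ and $\|\cdot\|_*=\|\cdot\|_n$ we obtain
$$\|\rho\|_*\le(1+\Lambda^2)\|R\|_*,\qquad\|R\|_*\le(1+\Lambda\sinh\Lambda)\|\rho\|_* .\tag{3.7}$$

By (3.2) and (3.4),
$$\begin{aligned}\rho(t)={}&\sinh(a_\mu y_\circ)+a_\mu(v(t)-y_\circ)\cosh(a_\mu y_\circ)\\&-z(t)+a_\mu^2\int_0^t(v(t)-v(s))\,v_t(s)\,z(s)\,ds.\end{aligned}\tag{3.8}$$
Expanding $v$ and $z$ in bases shows that the last term lies in $BBV^\ell V^\ell Z$ for every $t$. In the first line we replace the two hyperbolic functions by their approximations from $F_\circ$. This gives $\rho=\rho_0+\rho_1$, where $\rho_0(t)\in S$ for almost all $t$ and $|\rho_1|\le(1+\Lambda)\delta$ everywhere.

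Let $\vartheta=(1+\Lambda)\delta|Q|^{1/2}$. Then $\|\rho_1\|\le\vartheta$. Since $1\in S$, we have $\sum_jw_j\le4|\Omega|$ and so $\|\rho_1\|_n\le2\vartheta$. Applying (3.1) to $\rho_0(t)$ we find
$$\|\rho\|\le\|\rho\|_n+3\vartheta,\qquad\|\rho\|_n\le2(\|\rho\|+2\vartheta).$$
Finally, $1+\Lambda\le\frac54(1+\Lambda^2)$ implies $3\vartheta\le(1+\Lambda^2)\delta_Q$. Together with (3.7) this proves (3.6). □

**Remark 3.4.**

1) If $\delta=0$, then (3.6) is a relative bound at every size of the residual. In particular, a reduced trajectory that satisfies the equation at the $n$ points for almost all $t$ satisfies it in $Q$.

2) The proof uses only that $A$ is linear and that $\Omega$ is a finite measure space. It therefore applies to the nodes of a mass-lumped finite element discretization, with the same $n$ and the same constants on every mesh. In that case the algorithm of [2] finds the points in polynomial time, without any snapshot of the nonlinearity. ◇

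**3.3. Other nonlinearities.** Only the differential equation of $\sinh$ was used above. For a function $g$ put $R_g(v)=v_t+Av+g(a_\mu v)-f$. The following extension is proved in the Appendix.

**Theorem 3.5.** *Let Assumption 1-a) hold with $y_\circ=0$. Let $I\ni0$ be a compact interval, and let $g\in C^k(I)$, $k\ge1$, solve*
$$\sum_{j=0}^kp_j(s)\,g^{(j)}(s)=0 .$$
*Here the $p_j$ are polynomials of degree at most $\nu$, and $p_k$ has no zero in $I$. Then for every $V^\ell\subset X$ there are $n\le9(2\ell+q+1)(1+m\ell)^{k+\nu}$ points and weights such that*
$$C^{-1}\exp(-C\Lambda(v))\,\|R_g(v)\|\le\|R_g(v)\|_n\le C\exp(C\Lambda(v))\,\|R_g(v)\|$$
*for all $\mu$, $f$ and $v\in Y^\ell$ for which $a_\mu v$ takes its values in $I$. The constant $C$ depends only on $I$ and the $p_j$.*

Examples are $\exp(s)$, $\sin s$, $\arctan s$ and the Butler–Volmer law $\exp(\alpha s)-\exp((\alpha-1)s)$. For $I\subset(-1,\infty)$ one may also take $s/(1+s)$, $\log(1+s)$, $(1+s)^\alpha$ and the Arrhenius law $\exp(-1/(1+s))$.

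## 4. A-POSTERIORI ERROR ESTIMATES

From now on the points and weights are those of Theorem 3.3. For $v\in Y^\ell$ and a number $\Lambda\ge\Lambda(v)$, for instance one from (2.3), we define the estimator
$$\mathcal E(v)=\Theta\big(\|R(v)\|_n+\delta_Q\big).$$

**Theorem 4.1.** *Let Assumption 1 hold, $\mu\in\mathcal D_{ad}$, $v\in Y^\ell$ and $\Lambda\ge\Lambda(v)$. Then*
$$\|y-v\|_Y\le\mathcal E(v)\le2\Theta^2\|y-v\|_Y+3\Theta^2\delta_Q,\tag{4.1}$$
*and $\max_t\|y(t)-v(t)\|_H\le\sqrt T\,\Gamma(\|R(v)\|_n+\delta_Q)$.*

*Proof.* Proposition 2.2 and the first inequality in (3.6) give both upper bounds for the error. The second inequality in (3.6) gives
$$\mathcal E(v)\le\Theta\big(2\Gamma(1+LT)\|y-v\|_Y+(2\Gamma+1)\delta_Q\big),$$
and $2\Gamma+1\le3\Theta$. □

**Remark 4.2.**

1) Theorem 4.1 makes no assumption on the origin of $v$. It applies to a POD-EIM solution as in [18], interpolated linearly in time, once $V^\ell\subset X$ and $v(0)=y_\circ$.

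2) One stores the values of $\psi_i$, $A\psi_i$, $b_i$ and of a basis of $F$ at the $n$ points. An evaluation of $|R(v)(t)|_n$ then takes $O(n(\ell+m+q))$ operations. If $v$ is piecewise linear and $f$ is piecewise polynomial in time, the time integral has a closed form. ◇

## 5. THE SAMPLED POD MODEL

The same points also define a reduced model. Fix $\Lambda$ and a nonempty convex set $\mathcal K\subset Y^\ell$ that is closed in $H^1(0,T;V^\ell)$ and on which $\Lambda(v)\le\Lambda$. The set $\mathcal K$ may consist of piecewise polynomials in time, so fully discrete models are included. We define $y^\ell=y^\ell(\mu)$ as a solution to
$$\min\|R(v)\|_n\quad\text{s.t.}\quad v\in\mathcal K.\tag{5.1}$$

**Theorem 5.1.** *Let Assumption 1 hold. For every $\mu\in\mathcal D_{ad}$ problem (5.1) has a solution, and every solution satisfies*
$$\|y-y^\ell\|_Y\le\mathcal E(y^\ell)\le2\Theta^2\inf_{v\in\mathcal K}\|y-v\|_Y+3\Theta^2\delta_Q.\tag{5.2}$$

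*Proof.* The set $\mathcal K$ is bounded in $H^1(0,T;V^\ell)$, and hence weakly compact. Along a weakly convergent sequence the coefficients converge uniformly. The sampled residuals then converge weakly in $L^2(0,T;\mathbb R^n)$, so a minimizer exists. It satisfies $\mathcal E(y^\ell)\le\mathcal E(v)$ for all $v\in\mathcal K$, and (4.1) gives (5.2). □

Thus a model that evaluates the nonlinearity at $n$ points satisfies a Céa lemma for each individual parameter, with a constant independent of the space. Problem (5.1) need not be convex, but a quasi-minimizer can be computed by convex least squares problems. The proof is given in the Appendix.

**Proposition 5.2.** *Let Assumption 1 hold and $v^0\in\mathcal K$. For $k\ge0$ the function*
$$v\mapsto\big\|\exp(-4Lt)\big(v_t+Av+\sinh(a_\mu v^k)-f\big)\big\|_n$$
*has a unique minimizer $v^{k+1}$ in $\mathcal K$, and*
$$\|R(v^k)\|_n\le\exp(4LT)\big(4\|R(y^\ell)\|_n+3\cdot2^{-k}\|R(v^0)\|_n\big).$$

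To express (5.2) through POD eigenvalues we need more regularity in time.

**Assumption 2.** The source $f$ is fixed, and a number $M$ is known with $\|y_t(\mu)\|_{L^2(0,T;X)}\le M$ for all $\mu\in\mathcal D_{ad}$.

Such a bound follows from maximal regularity for the differentiated equation if $f\in H^1(0,T;F)$ and $f(0)-Ay_\circ-\sinh(a_\mu y_\circ)$ is bounded in $H^1(\Omega)$, uniformly in $\mu$. Under Assumption 2 we choose
$$\mathcal K=\{v\in Y^\ell\mid\|v_t\|_{L^2(0,T;X)}\le M\},\qquad\Lambda=\sqrt T\,\bar a\,c_\infty M .$$
Then $\Theta$ depends only on the data and on $M$.

**Corollary 5.3.** *Let Assumptions 1 and 2 hold. Let $\mathcal P$ be an $X$-orthogonal projection of finite rank, and let $V^\ell=\operatorname{span}\{y_\circ\}+\operatorname{ran}\mathcal P$. Then, for all $\mu\in\mathcal D_{ad}$,*
$$\|y-y^\ell\|_Y\le\mathcal E(y^\ell)\le2\Theta^2(1+T)\,\|y_t-\mathcal Py_t\|_{L^2(0,T;X)}+3\Theta^2\delta_Q.\tag{5.3}$$

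*Proof.* The function $v=y_\circ+\mathcal P(y-y_\circ)$ belongs to $\mathcal K$. The error $e=y-v$ satisfies $e_t=y_t-\mathcal Py_t$ and $\|e\|_Y\le(1+T)\|e_t\|_{L^2(0,T;X)}$. Now apply (5.2). □

If $\mathcal P$ projects onto leading POD functions of $y_t$ in $X$, the norm on the right of (5.3) is the square root of the sum of the neglected eigenvalues. No second sum for the nonlinearity occurs.

## 6. THE ADAPTIVE ALGORITHM

As in [18], the basis is updated only when the estimator demands it. In contrast to [18], earlier snapshots are kept. For $0<\tau\le M$ we put
$$\varepsilon=3\Theta^2\big((1+T)\tau+\delta_Q\big).$$

**Algorithm 1** (Certified adaptive POD)

1. Set $\mathcal R\leftarrow0$ and $V^\ell\leftarrow\operatorname{span}\{y_\circ\}$. Compute points and weights.
2. Receive a parameter $\mu\in\mathcal D_{ad}$ from the optimizer. Compute $y^\ell(\mu)$ and $\mathcal E(y^\ell(\mu))$.
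3. If $\mathcal E(y^\ell(\mu))\le\varepsilon$, return $y^\ell(\mu)$ and go to step 2.
4. Otherwise solve (2.1b), return $y$, and set $\mathcal R\leftarrow\mathcal R+\int_0^T\langle y_t,\cdot\rangle_X\,y_t\,dt$.
5. Let $V^\ell$ be spanned by $y_\circ$ and the eigenfunctions of $\mathcal R$ with eigenvalue greater than $\tau^2$. Recompute points and weights, and go to step 2.

The next theorem, proved in the Appendix, bounds the total work in terms of the approximability of the states alone.

**Theorem 6.1.** *Let Assumptions 1 and 2 hold. Suppose that some $X$-orthogonal projection $\mathcal P_*$ of rank $r\ge1$ satisfies*
$$\|y_t(\mu)-\mathcal P_*y_t(\mu)\|_{L^2(0,T;X)}\le\tau/2\quad\text{for all }\mu\in\mathcal D_{ad}.$$
*Then, for every finite or infinite sequence of requests, each returned state has error at most $\varepsilon$ in the norm $\|\cdot\|_Y$. The total number $k$ of full-order solves and the reduced dimension satisfy*
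$$k\le4r\big(1+2\log(M/\tau)\big),\qquad\ell\le1+r+k/4 .$$

The algorithm knows neither $r$ nor $\mathcal P_*$.

**Remark 6.2.**

1) One may replace $y^\ell$ by an iterate $v^j$ of Proposition 5.2 with $2^{-j}\|R(v^0)\|_n\le\tau$. Then $\mathcal E(v^j)\le\exp(4LT)(4\mathcal E(y^\ell)+\varepsilon)$. Hence Theorem 6.1 remains true with the threshold $5\exp(4LT)\varepsilon$ in place of $\varepsilon$.

2) The estimator also certifies global optimality. The states and the elements of $\mathcal K$ are uniformly bounded, so $|J(y,\mu)-J(v,\mu)|\le C_J\|y-v\|_Y$ with a constant determined by the data and $M$. Thus
$$J_-(\mu)=J(y^\ell(\mu),\mu)-C_J\mathcal E(y^\ell(\mu))\le\hat J(\mu).$$
Let the optimizer always request a minimizer of the current $J_-$, up to $\varepsilon$. After at most $4r(1+2\log(M/\tau))$ full-order solves a request $\tilde\mu$ passes step 3, and then
$$\hat J(\tilde\mu)\le J_-(\tilde\mu)+2C_J\varepsilon\le\inf_{\mathcal D_{ad}}\hat J+(2C_J+1)\varepsilon .$$
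The search for $\tilde\mu$ involves only reduced quantities. We do not claim that it is cheap for large $m$. ◇

## 7. LOWER BOUNDS

In this section $\Omega=(0,\pi)$, $T=1$, $m=1$, $a_\mu=1$ and $y_\circ=0$, so that $\delta=0$. Both results are proved in the Appendix. The first shows that the cubic growth in (3.5) cannot be improved.

**Theorem 7.1.** *Let $V^\ell=F=\operatorname{span}\{\cos(4^ix)\mid1\le i\le\ell\}$. Suppose that $n$ points and weights satisfy*
$$\|R(v)\|\le\|R(v)\|_n\le\eta\|R(v)\|$$
*for all $f\in L^\infty(0,T;F)$ and all $v\in Y^\ell$ with $\Lambda(v)\le1$. Then $n\ge c\,\ell^3/\eta^2$ with an absolute constant $c>0$.*

After a rescaling of the weights, Theorem 3.3 provides such points with $n=O(\ell^3)$ and an absolute constant $\eta$.

The second result is not restricted to sampling. An *instance* consists of $\ell$ generators of a reduced space in $X$ and $q$ generators of $F$, not necessarily linearly independent. A *query* consists of the coefficient functions of $v$ and $f$.

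A *residual estimator* of size $\sigma$ and effectivity $\eta$ at level $\Lambda$ is a pair of arbitrary maps. The first assigns $\sigma$ bits to each instance. The second assigns a number to these bits and a query. This number must lie between $\|R_g(v)\|$ and $\eta\|R_g(v)\|$ whenever $\Lambda(v)\le\Lambda$. Note that storage is now counted in bits.

**Theorem 7.2.**

a) *Let $g=\sinh$, let $p$ be a sufficiently large prime, and put $\ell=p^2$, $q=2\ell$ and $\Lambda=p$. Every residual estimator satisfies $\max\{\sigma,\eta\}\ge\exp(\Lambda/5)$.*

b) *Let $\Lambda=1$ and*
$$g(s)=\sum_{k=0}^\infty\frac{s^{D_k}}{D_k!},\qquad D_k=3^{k^2}.$$
*There is no constant $c$ such that residual estimators with $\max\{\sigma,\eta\}\le(\ell+q)^c$ exist for all $\ell,q\ge1$.*

Part a) shows that an exponential dependence on $\Lambda$ is unavoidable. The function in b) is a subseries of $\sinh$. It is entire, odd and strictly increasing, and all its derivatives are bounded in modulus by $\cosh$. Hence a polynomial bound like (3.5) cannot follow from smoothness and monotonicity alone.

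## APPENDIX: PROOFS

**Proof of Theorem 3.5.** By the Leibniz rule, the differential equation can be written as $\sum_{j=0}^k(\tilde p_jg)^{(j)}=0$. Here $\tilde p_k=p_k$, and all $\tilde p_j$ are polynomials of degree at most $\nu$. We integrate $k$ times from $0$ and substitute $s=u(t)$, where $u=a_\mu(x)v(\cdot,x)$ and $u(0)=0$. By the chain rule, $\int_0^{u(t)}h(s)\,ds=\mathcal I(h\circ u)(t)$ for continuous $h$. Hence
$$\mathcal T(g(u))=P(u),\qquad\text{where}\quad\mathcal Th=p_k(u)h+\sum_{j<k}\mathcal I^{k-j}\big(\tilde p_j(u)h\big),$$
with a fixed polynomial $P$ of degree less than $k$.

Let $U$ be the span of all products of at most $k+\nu$ elements of $BV^\ell$, including the empty product. Put $S=U(Z+\operatorname{span}\{1\})$, with $B$ and $Z$ as in the proof of Theorem 3.3. Then $\dim S\le(2\ell+q+1)(1+m\ell)^{k+\nu}$. With $z=f-v_t-Av$, formula (3.2) shows that
$$\rho=\mathcal TR_g(v)=P(u)-\mathcal Tz$$
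takes its values in $S$.

It remains to compare $h$ and $\mathcal Th$ at a fixed $x$. Let $\Lambda=\Lambda(v)$ and $\chi(t)=\int_0^t|h||\dot u|\,ds$. Since $u$ takes its values in $I$, formula (3.2) gives
$$|\mathcal Th|\le C(|h|+\chi),\qquad|h|\le C(|\mathcal Th|+\chi).$$
The first inequality yields $\|\mathcal Th\|_{L^2}\le C(1+\Lambda)\|h\|_{L^2}$. The second yields $\dot\chi\le C|\dot u|(|\mathcal Th|+\chi)$. Since $\int_0^T|\dot u|\,dt\le\Lambda$, Gronwall's lemma gives
$$\chi\le C\exp(C\Lambda)\,\|\dot u\|_{L^2}\|\mathcal Th\|_{L^2}.$$
Therefore $\|h\|_{L^2}\le C(1+C\Lambda\exp(C\Lambda))\|\mathcal Th\|_{L^2}$. These two bounds replace (3.7). The claim follows by applying Lemma 3.1 to $\rho(t)\in S$. □

**Proof of Proposition 5.2.** Put $\beta=4L$ and $\mathcal H=\partial_t+A$. A subscript $\beta$ on a norm indicates the factor $\exp(-\beta t)$. For $v,w\in\mathcal K$ let
$$\mathsf d(v,w)=\|\mathcal H(v-w)\|_{n,\beta}.$$
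By (3.1) on $V^\ell+AV^\ell$, this metric is equivalent to that of $H^1(0,T;V^\ell)$. So $(\mathcal K,\mathsf d)$ is complete, and $\mathcal H$ identifies $\mathcal K$ with a closed convex subset of the weighted space $L^2(0,T;\mathbb R^n)$.

From (3.1), (2.5) and Young's convolution inequality we obtain
$$\begin{aligned}\|\sinh(a_\mu v)-\sinh(a_\mu w)\|_{n,\beta}&\le L\|v-w\|_{n,\beta}\le2L\|v-w\|_\beta\\&\le\frac{2L}\beta\|\mathcal H(v-w)\|_\beta\le\frac12\,\mathsf d(v,w).\end{aligned}\tag{A.1}$$

The iteration reads $v^{k+1}=\Phi(v^k)$, where $\mathcal H\Phi(w)$ is the metric projection of $f-\sinh(a_\mu w)$ onto $\mathcal H\mathcal K$. In particular, the minimizer is unique. Metric projections are nonexpansive, so by (A.1) the map $\Phi$ is a contraction with factor $1/2$. Let $\hat v$ be its fixed point.

For $v\in\mathcal K$ the element $\mathcal Hv$ is its own projection. Thus $\mathsf d(v,\Phi(v))\le\|R(v)\|_{n,\beta}$, and consequently $\mathsf d(v,\hat v)\le2\|R(v)\|_n$. Taking $v=v^0$ and $v=y^\ell$ we get
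$$\mathsf d(v^k,y^\ell)\le2^{1-k}\|R(v^0)\|_n+2\|R(y^\ell)\|_n .$$
By (A.1), $\|R(v^k)\|_{n,\beta}\le\|R(y^\ell)\|_n+\frac32\mathsf d(v^k,y^\ell)$. Removing the weight costs the factor $\exp(\beta T)$. □

**Proof of Theorem 6.1.** The error bound follows from Theorem 4.1.

Let $C_k=\tau^{-2}\mathcal R$ after $k$ updates. This is a nonnegative trace class operator on $X$. Let $\mathcal P_k$ be its spectral projection for $(1,\infty)$. If a further update occurs at $\mu$, then (5.3) and the definition of $\varepsilon$ imply
$$\|y_t-\mathcal P_ky_t\|_{L^2(0,T;X)}>\tfrac32\tau .$$

Define $G:L^2(0,T)\to X$ by $Gh=\tau^{-1}\int_0^Th\,y_t\,dt$, so that $C_{k+1}=C_k+GG^*$. Since $(\mathrm{Id}+C_k)^{-1}\succeq\frac12(\mathrm{Id}-\mathcal P_k)$, we have
$$\frac{\det(\mathrm{Id}+C_{k+1})}{\det(\mathrm{Id}+C_k)}=\det\big(\mathrm{Id}+G^*(\mathrm{Id}+C_k)^{-1}G\big)\ge1+\tfrac12\operatorname{tr}\big(G^*(\mathrm{Id}-\mathcal P_k)G\big)>2 .$$
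Hence $\det(\mathrm{Id}+C_k)\ge2^k$.

Let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of $C_k$. Assumption 2 gives $\sum_i\nu_i\le kM^2/\tau^2$. The optimality of the POD, compared with $\mathcal P_*$, gives $\sum_{i>r}\nu_i\le k/4$. By concavity of the logarithm,
$$k\log2\le r\log\Big(1+\frac kr\frac{M^2}{\tau^2}\Big)+\frac k4 .$$
With $s=k/r$ and $M\ge\tau$ this implies
$$0.44\,s\le2\log(M/\tau)+\log(1+s)\le2\log(M/\tau)+0.19\,s+1 ,$$
which is the asserted bound on $k$. At most $k/4$ of the eigenvalues $\nu_i$ with $i>r$ exceed $1$, so $\ell\le1+r+k/4$. □

**Proof of Theorem 7.1.** For $\mathbf c\in\mathbb R^\ell$ let $\psi=\sum_ic_i\cos(4^ix)$. Choose $v=\epsilon t\psi$ and $f=v_t+Av+v$, which takes its values in $F$. Then
$$R(v)=\sinh v-v=\epsilon^3t^3\psi^3/6+O(\epsilon^5).$$
Put $\xi_j=w_j^{1/6}(\cos(4^ix_j))_{i=1}^\ell$. Letting $\epsilon\to0$ in the assumed inequality gives
$$\|\psi\|_{L^6}^6\le\sum_{j=1}^n(\mathbf c\cdot\xi_j)^6\le\eta^2\|\psi\|_{L^6}^6 .$$

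The rest is the classical argument of [3]; see also [16]. By Hölder's inequality and Zygmund's inequality for lacunary series [26, Chapter V, Theorem 8.20], there are absolute constants $C_0,C_1>0$ with
$$C_0|\mathbf c|_2^6\le\|\psi\|_{L^6}^6\le C_1|\mathbf c|_2^6 .$$
The choice $\mathbf c=\xi_j$ shows that $|\xi_j|_2^6\le C_1\eta^2$. Averaging over a standard Gaussian vector $\mathbf c$ gives
$$C_0\ell^3\le C_0\,\mathbb E|\mathbf c|_2^6\le15\sum_{j=1}^n|\xi_j|_2^6\le15\,C_1\eta^2n .\qquad\square$$

**Proof of Theorem 7.2.** We use an encoding argument as in [20], with the set system of [21].

Let $p$ be a prime and $1\le D<p$. Let $\alpha$ run through the $p^D$ polynomials of degree less than $D$ over $\mathbb F_p$, and let $G_\alpha\subset\mathbb F_p^2$ be the graph of $\alpha$. Then $|G_\alpha|=p$, and $|G_\alpha\cap G_\beta|<D$ for $\alpha\ne\beta$.

Choose a smooth function $0\le\phi\le1$ that is supported in an interval of length $h$ and equals $1$ on half of it. We take $h$ so small that there are $p^D$ translates $\phi_\alpha$ with disjoint supports in $\Omega$. For a set $\mathcal A$ of such polynomials define $\ell=p^2$ generators
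$$\psi_i=\sum_{\alpha\in\mathcal A,\ i\in G_\alpha}\phi_\alpha,\qquad i\in\mathbb F_p^2 .$$
For every polynomial $\beta$ of degree less than $D$ we have
$$\Psi_\beta:=\sum_{i\in G_\beta}\psi_i=\sum_{\alpha\in\mathcal A}|G_\alpha\cap G_\beta|\,\phi_\alpha .$$

We shall give queries whose coefficients do not depend on $\mathcal A$ and whose answers decide whether $\beta\in\mathcal A$. The stored bits then determine $\mathcal A$, and so $\sigma\ge p^D$.

a) Let $D=\lfloor p/(4\log p)\rfloor$, so that $\exp(p/4)/p\le p^D\le\exp(p/4)$. Let $F$ be generated by the $\psi_i$ and the $A\psi_i$. Take $v=t\Psi_\beta$ and $f=v_t+Av$. Then $\Lambda(v)\le p$ and $R(v)=\sinh v$. Thus
$$\|R(v)\|^2\ge\tfrac h4\sinh^2(p/2)\quad\text{if }\beta\in\mathcal A,\qquad\|R(v)\|^2\le h\,p^D\exp(2D)\quad\text{if }\beta\notin\mathcal A .$$
The ratio of the two bounds for the norm is at least $\exp(3p/8-o(p))$. If $\eta<\exp(p/5)$ and $p$ is large, the answer separates the two cases. Then $\sigma\ge p^D\ge\exp(p/5)$.

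b) Suppose that such a constant $c>0$ exists. Choose $k$ with $D:=D_{k+1}>4cD_k$, and let $P$ be the partial sum of $g$ up to degree $D_k$. Let $F$ be generated by the $A\psi_i$ and by the monomials in the $\psi_i$ of degrees $1,\dots,D_k$. Then $\ell+q=O(p^{2D_k})$, and hence
$$\max\{\sigma,\eta\}=o(p^{D/2})\quad\text{as }p\to\infty.\tag{A.2}$$

Take $v=\epsilon t\Psi_\beta$ and $f=v_t+Av+P(v)$. For fixed $p$ and $\epsilon\to0$ we eventually have $\Lambda(v)\le1$, and
$$R_g(v)=g(v)-P(v)=(\epsilon t)^D\Psi_\beta^D/D!+o(\epsilon^D),$$
uniformly over the finitely many $\mathcal A$ and $\beta$. Moreover,
$$\|\Psi_\beta^D\|_H\ge p^D\|\phi^D\|_H\quad\text{if }\beta\in\mathcal A,\qquad\|\Psi_\beta^D\|_H\le p^{D/2}D^D\|\phi^D\|_H\quad\text{if }\beta\notin\mathcal A .$$
By (A.2), $\eta<p^{D/2}D^{-D}$ for large $p$. For small $\epsilon$ the answer therefore separates the two cases. It follows that $\sigma\ge p^D$, which contradicts (A.2). □
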